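# Extremal index and high quantiles of a heavy-tailed Markov chain from block data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high quantiles of the marginal distribution of a heavy-tailed Markov chain when only a few largest values of each block are kept, without their times. These quantiles depend on the extremal index, which no fixed number of largest values determines for general stationary sequences. We assume the standard cluster limit with a random walk tail chain. If the forward and backward steps of the walk have bounded continuous densities and are unbounded below, we prove that the limit law of the three largest values determines the whole tail chain up to time reversal. Two values do not suffice in general. When the steps are bounded below, we determine, apart from a boundary case, whether any given number of three or more values suffices. Without any smoothness, two values give explicit bounds for the extremal index, and the lower bound is exact if and only if the tail chain is reversible. Under mixing and bias conditions we obtain consistent quantile estimators in the identified cases. Asymptotic normality is proved for reversible tail chains, and for non-reversible ones with steps unbounded below in smooth parametric models.

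**2020 Mathematics Subject Classification:** 62G32, 60G70, 60G50

## 1. Introduction

The estimation of high quantiles is a basic task of extreme value statistics. For a complete sample from a heavy-tailed distribution, the classical tools are the estimators of Hill [12] and Weissman [25].

Many records retain only the few largest values of each block, such as the wettest days of each year; see Smith [23]. For independent observations, Qi [21] estimated the tail index from such data. Qi, Xie and Yang [22] obtained estimators and confidence intervals for high quantiles.

In a time series, extremes tend to occur in clusters. The maximum of a block of length $m$ then behaves like that of $\theta m$ independent observations, where $\theta$ is the extremal index (Leadbetter [17]). One therefore needs $\theta$ to pass from blocks to marginal quantiles; see Bücher and Zhou [5]. The usual estimators of $\theta$ need exceedance times or the marginal empirical distribution, as in Ferro and Segers [10] and Berghaus and Bücher [2]. Block data contain neither.

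Limit laws for the largest values of a dependent block were found by Welsch [26] and Hsing [13]. Bücher and Haufs [3] used the two largest values to estimate the distribution of the block maximum. These limit laws do not determine $\theta$ in general. For example, let $X_t=\max(Z_t,\dots,Z_{t-q+1})$ with independent, identically distributed heavy-tailed $Z_t$. The $r+1$ largest values have the same limit for all $q>r$, while $\theta=1/q$.

In this paper we show that the situation is different for Markov chains. Their clusters are described by a random walk, the tail chain; see Smith [24], Perfekt [19] and Janssen and Segers [14]. Its step distribution is an infinite-dimensional parameter, which Drees et al. [8] estimated from the complete series.

Our main result concerns forward and backward steps that have bounded continuous densities and are unbounded below. In this case *three values per block determine the step distribution up to time reversal*. They therefore determine $\theta$ and the whole cluster size distribution, although a cluster may contain arbitrarily many exceedances. We also treat steps that are bounded below. For every reversible tail chain, we express $\theta$ in closed form through the ratio of the two largest values.

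The proofs use ladder heights. Pitman and Tang [20] showed that the top gap of a long random walk is asymptotically the minimum of two independent ladder heights; see also Godrèche and Luck [11]. They also noted that the joint law of the first two gaps can be computed. Lemmas 5.1–5.3 below are versions of such classical calculations, and the link between $\theta$ and Wiener–Hopf equations is already in [24]. Our contribution is the inverse problem. We reduce it to a quadratic equation for the difference of two hazard rates, and prove that the associated bilinear map has no zero divisors. Inverse problems for walks and chains with other kinds of data were studied by Kwaśnicki [16] and Pemmasani [18].

Section 2 contains the identification theorems. In Section 3 we define the estimators and give their asymptotic properties. Section 4 discusses examples, and the proofs are in Section 5.

## 2. Identification from the largest values

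Let $(X_t)$ be strictly stationary, with marginal distribution function $F$ such that $1-F$ is regularly varying with index $-1/\gamma$, $\gamma>0$. Observations below 1 are replaced by 1. Put $U(t)=F^-(1-1/t)$ and $x_p=U(1/p)$. There are $k$ consecutive blocks of length $m$. In the $i$-th block we observe only the $r+1$ largest values $X^{(i)}_{m,1}\ge\dots\ge X^{(i)}_{m,r+1}$.

Let $\mathcal M$ be the set of probability laws $\mu\neq\delta_0$ on $[-\infty,\infty)$ with $\int e^x\mu(dx)\le1$. The *reversal* $\mu^*\in\mathcal M$ is given by $\mu^*(dx)=e^{-x}\mu(-dx)$ on $\mathbb R$, with the remaining mass at $-\infty$. We call $\mu$ *reversible* if $\mu=\mu^*$.

Let $S$ and $S^*$ be independent random walks started at 0, with step laws $\mu$ and $\mu^*$. Under standard conditions on a Markov kernel [14], the process $\gamma^{-1}\log(X_t/X_0)$, given that $X_0$ is large, converges to the *tail chain* $(\dots,S_2^*,S_1^*,0,S_1,S_2,\dots)$ for some $\mu$. Set
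$$\theta=\theta(\mu)=P\Big(\sup_{j\ge1}S_j^*<0,\ \sup_{j\ge1}S_j\le0\Big).$$
A *cluster* $Q=(Q_j)_{j\in\mathbb Z}$ is the tail chain conditioned on this event. Let $N_\mu=\sum_{i,j}\delta_{P_i+Q_{ij}}$, where the $P_i$ form a Poisson process with intensity $e^{-x}dx$ and the $(Q_{ij})_j$ are independent clusters, independent of the $P_i$.

**(C1)** The sequence $(X_t)$ is strongly mixing, with coefficients $\alpha(\cdot)$. For some $\mu\in\mathcal M$ and $\sigma_m=U(\theta m)$, the point process of the values $\gamma^{-1}\log(X_t/\sigma_m)$, $1\le t\le m$, converges in distribution to $N_\mu$ on $(-\infty,\infty]$.

This convergence follows from the tail chain limit under the usual mixing and anticlustering conditions; see Basrak and Segers [1] and Kulik and Soulier [15]. We use the Markov property only through (C1).

Let $W_1\ge W_2\ge\cdots$ be the points of $N_\mu$, and let $D_j=W_1-W_{j+1}$. Under (C1),
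$$\Big(\gamma^{-1}\log\big(X^{(1)}_{m,1}/X^{(1)}_{m,j+1}\big)\Big)_{1\le j\le r}\xrightarrow{d}(D_1,\dots,D_r).$$
Block maxima identify $\gamma$ and $\sigma_m$. In the approximation $x_p\approx\sigma_m(\theta mp)^{-\gamma}$, the missing quantity is therefore $\theta$. We begin with two values per block.

**Theorem 2.1.** *Let $\mu\in\mathcal M$ and $g(x)=e^xP(D_1>x)$, $x\ge0$. Then*
$$\theta_-:=\Big(\int_0^\infty e^{-x}\sqrt{g(x)}\,dx\Big)^2\ \le\ \theta\ \le\ \int_0^\infty e^{-x}g(x)\,dx=:\theta_+,\tag{2.1}$$
*and $\theta=\theta_-$ if and only if $\mu$ is reversible. For each $c>0$ there is a family in $\mathcal M$ with $g(x)=e^{-cx}$ and a common law of $(W_1,W_2)$, whose extremal indices fill $[\theta_-,\theta_+]$.*

**Remark 1.** For $r=1$, the summands of the tail index estimator in [21, 22] converge in distribution to $\gamma D_1$. This limit has mean $\gamma\theta_+$. We shall therefore estimate $\gamma$ from the maxima alone.

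For three or more values we use the following condition. It allows an atom at $-\infty$ and a jump of the density at 0, and it holds for $\mu$ if and only if it holds for $\mu^*$.

**(C2)** The restriction of $\mu$ to $\mathbb R$ has a density $f$. The functions $f(-x)$ and $e^xf(x)$, $x>0$, extend to bounded continuous functions on $[0,\infty)$.

For a step $\xi$ with law $\mu$, let $\ell(\mu)=\operatorname{ess\,sup}(-\xi)\in(0,\infty]$ and $\omega(\mu)=\operatorname{ess\,sup}\max(\xi,0)$. Define
$$R(\mu)=\max\Big\{\frac{\omega(\mu)}{\ell(\mu)},\ \frac{\omega(\mu^*)}{\ell(\mu^*)}\Big\},$$
where a ratio with infinite denominator is 0. The following is our main result.

**Theorem 2.2.** *Let $r\ge2$, and let $\mu\in\mathcal M$ satisfy (C2) and $R(\mu)<r$. If $\mu'$ is any element of $\mathcal M$ that gives the same law of $(D_1,\dots,D_r)$, then $\mu'=\mu$ or $\mu'=\mu^*$. In particular, $\theta(\mu')=\theta(\mu)$ and $N_{\mu'}\overset{d}{=}N_\mu$.*

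**Remark 2.** If $\ell(\mu)=\ell(\mu^*)=\infty$, then $R(\mu)=0$ and three values suffice. By Lemma 5.2, this is the case exactly when $D_1$ has unbounded support. The ambiguity between $\mu$ and $\mu^*$ is unavoidable, because reversing time does not change order statistics. No smoothness is assumed for $\mu'$, and this allows estimation without smoothing in Section 3.

The next theorem shows that the condition on $R(\mu)$ is sharp, apart from the case $R(\mu)=r$, which we do not treat.

**Theorem 2.3.** *Let $r\ge1$, let $\mu\in\mathcal M$ satisfy (C2), and let $L>0$ with $\mu((L,\infty))>0$. There is $\mu'\in\mathcal M$ satisfying (C2) such that*
$$\theta(\mu')\ge\theta(\mu)\big\{1+\tfrac12\mu((L,\infty))\big\},$$
*and the total variation distance between the two laws of $(W_1,\dots,W_{r+1})$ is at most*
$$r(r+1)\,\mu([-\infty,-L/r))/\theta(\mu).$$
*In particular, if $\mu$ satisfies (C2) and $R(\mu)>r$, then the law of $(W_1,\dots,W_{r+1})$ does not determine $\theta$.*

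## 3. Estimators of high quantiles

Let $k=k_n\to\infty$, $m=m_n\to\infty$ and $p=p_n$. Given estimators $\hat\gamma$ and $\hat\sigma$ based on the block maxima, define
$$\hat x_p(\vartheta)=\hat\sigma\,(\vartheta mp)^{-\hat\gamma}.$$

**(C3)** For some constants $c_0$ and $\rho<0$, we have $\log U(t)=c_0+\gamma\log t+O(t^\rho)$ as $t\to\infty$. Further, $k^{1/2}m^\rho=O(1)$, $k^2\alpha(m)=O(1)$, $mp\to0$, and
$$k^{1/2}(\hat\gamma-\gamma)\xrightarrow{d}N(0,\tau^2),\qquad k^{1/2}\log(\hat\sigma/\sigma_m)=O_p(1).\tag{3.1}$$

For instance, the Fréchet maximum likelihood estimator satisfies (3.1) with $\tau^2=6\gamma^2/\pi^2$ under Conditions 3.1–3.5 of Bücher and Segers [4] with zero asymptotic bias; see their Theorem 3.6.

For $x\in[0,\infty)^r$, put $K_\mu(x)=P(D_j>x_j,\ 1\le j\le r)$ and
$$\hat K(x)=\frac1k\sum_{i=1}^k\mathbf 1\Big\{\log\big(X^{(i)}_{m,1}/X^{(i)}_{m,j+1}\big)>\hat\gamma x_j,\ 1\le j\le r\Big\}.$$
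Let $\tilde K$ be the same average with $\gamma$ in place of $\hat\gamma$, and let $K_m=E\tilde K$. Write $\|K\|=\int|K(x)|e^{-x_1-\dots-x_r}dx$.

Given a class $\mathcal P\subset\mathcal M$, choose $\hat\mu\in\mathcal P$ with
$$\|\hat K-K_{\hat\mu}\|\le\inf_{\nu\in\mathcal P}\|\hat K-K_\nu\|+1/k,$$
and set $\hat\theta=\theta(\hat\mu)$. By separability, the choice can be made measurably from a countable subset of $\mathcal P$. The fully nonparametric choice $\mathcal P=\mathcal M$ is allowed.

**Theorem 3.1.** *Assume (C1), (C2), $r\ge2$, $R(\mu)<r$, $\mu\in\mathcal P$ and $\hat\gamma\xrightarrow{p}\gamma$. Then $\hat\theta\xrightarrow{p}\theta$, and $\hat\mu$ lies in any given weak neighbourhood of $\{\mu,\mu^*\}$ with probability tending to one. If also (C3) holds and $\log(mp)=o(k^{1/2})$, then $\hat x_p(\hat\theta)/x_p\xrightarrow{p}1$.*

Example 3 below shows that, for $\mathcal P=\mathcal M$, a locally uniform polynomial rate can be impossible even with exact samples from the limit law. We give two situations in which the rate is $k^{-1/2}$.

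Call $\mathcal P=\{\mu_\eta:\eta\in\Xi\}$ a *smooth model* if $\Xi\subset\mathbb R^q$ is compact and the following holds on a neighbourhood of $\Xi$. Each $\mu_\eta$ satisfies (C2), and $\eta\mapsto e^{x/2}f_\eta(x)$ is continuously differentiable into $L^1(\mathbb R)\cap L^\infty(\mathbb R)$ with injective derivative.

**Theorem 3.2.** *Let $r=2$ and let $\mathcal P$ be a smooth model. Assume (C1) and (C3), with $\mu\in\mathcal P$, $\mu\ne\mu^*$ and $\ell(\mu)=\ell(\mu^*)=\infty$. If $k^{1/2}\|K_m-K_\mu\|=O(1)$, then $\hat\theta-\theta=O_p(k^{-1/2})$ and*
$$\frac{k^{1/2}}{|\log(mp)|}\big(\log\hat x_p(\hat\theta)-\log x_p\big)\xrightarrow{d}N(0,\tau^2).\tag{3.2}$$

For $r=1$, define $\hat\theta_-$ and $\hat\theta_+$ by substituting $\hat g(x)=\min\{1,e^x\hat K(x)\}$ for $g$ in (2.1).

**Theorem 3.3.** *Let $r=1$. Assume (C1), (C3) and*
$$k^{1/2}\int_0^\infty e^{-x/2}\Big|\sqrt{K_m(x)}-\sqrt{K_\mu(x)}\Big|\,dx=O(1).\tag{3.3}$$
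*Then $\hat\theta_\pm-\theta_\pm=O_p(k^{-1/2})$ and*
$$\frac{k^{1/2}}{|\log(mp)|}\Big(\log\hat x_p(\hat\theta_\pm)-\log x_p-\gamma\log\frac{\theta}{\theta_\pm}\Big)\xrightarrow{d}N(0,\tau^2).$$
*In particular, if $\mu$ is reversible, then (3.2) holds with $\hat\theta_-$ in place of $\hat\theta$.*

**Remark 3.** The limit in (3.2) is the same as if $\theta$ were known. Both $\|K_m-K_\mu\|$ and the integral in (3.3) tend to zero under (C1). The conditions on them only restrict the growth of $k$ relative to $m$, as does the bias condition in [22].

**Remark 4.** Let $\hat\tau$ be consistent for $\tau>0$. Put $e_n=z_{\varepsilon/2}\hat\tau|\log(mp)|k^{-1/2}$, where $z_{\varepsilon/2}$ is the upper $\varepsilon/2$ standard normal quantile. Under the conditions of Theorem 3.3, the interval
$$\big[\log\hat x_p(\hat\theta_+)-e_n,\ \log\hat x_p(\hat\theta_-)+e_n\big]$$
covers $\log x_p$ with asymptotic probability at least $1-\varepsilon$, whatever $\mu$ is. For reversible $\mu$, the interval $\log\hat x_p(\hat\theta_-)\pm e_n$ has asymptotic coverage exactly $1-\varepsilon$.

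## 4. Examples

**Example 1 (two-sided exponential steps).** Let $a_0>0$, $b_0\ge0$, $c=a_0+b_0$, and
$$f(x)=\frac{a_0(1+a_0)}{1+c}e^{a_0x}\quad(x<0),\qquad f(x)=\frac{b_0(1+b_0)}{1+c}e^{-(1+b_0)x}\quad(x>0).$$
The proof of Theorem 2.1 shows that $g(x)=e^{-cx}$ and $\theta=1/(1+c+a_0b_0)$. Two values reveal only $a_0+b_0$. By Theorem 2.2, the third value reveals $a_0b_0$. Letting $(a_0,b_0)$ range over a compact subset of $(0,\infty)^2$ gives a smooth model.

**Example 2 (logistic and Hüsler–Reiss tail chains).** The logistic step has distribution function $(1+e^{-x/\beta})^{\beta-1}$, $0<\beta<1$. The Hüsler–Reiss step is $N(-v/2,v)$. In both cases $e^{x/2}f(x)$ is even, so $\mu$ is reversible and $\theta=\theta_-$. The estimator $\hat\theta_-$ does not require knowing the family.

**Example 3 (squared ARCH(1)).** Let $X_t=(1+\phi X_{t-1})Z_t^2$ with $0<\phi<1$ and independent standard normal $Z_t$. Condition (C1) holds with step $\gamma^{-1}\log(\phi Z_1^2)$, where $E(\phi Z_1^2)^{1/\gamma}=1$; see [6, 7, 15]. Also (C2) holds and $R(\mu)=0$. Thus three values determine $\theta$ within all of $\mathcal M$.

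For large $x$ and some $c>0$,
$$\mu^*([-\infty,-x))\le\exp(-ce^{\gamma x}),\qquad \mu^*((x,\infty))\ge c\,e^{-(1+\gamma/2)x}.$$
Apply Theorem 2.3 to $\mu^*$ with $e^{\gamma L/r}=(2/c)\log k$. The resulting alternatives change $\theta$ by at least a constant times $(\log k)^{-r(1/\gamma+1/2)}$. Yet the laws of $k$ independent copies of $(W_1,\dots,W_{r+1})$ differ by $O(1/k)$ in total variation.

## 5. Proofs

We first fix some notation. In convolutions, $\mu$ means its restriction to $\mathbb R$, and $\delta=\delta_0$. Signed measures with finite norm $\|\nu\|_w=\int e^{x/2}|\nu|(dx)$ form a Banach algebra under convolution. Jensen's inequality gives $\|\mu\|_w<1$, so $S_j\to-\infty$. The same holds for $S^*$.

Let $-A$ and $-B$ be the first values of $S$ and $S^*$ in $[-\infty,0)$. Put $a(x)=P(A>x)$ and $b(x)=P(B>x)$. The essential suprema of $A$ and $B$ are $\ell(\mu)$ and $\ell(\mu^*)$, and finite values of $B$ do not exceed $\omega(\mu)$.

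Let $H_-$ be the law of $-A$ restricted to $\mathbb R$, and let $H_+(dx)=e^{-x}P(B\in dx)$ on $(0,\infty)$. On finite paths, the law of $(S_1,\dots,S_j)$ has density $e^{-x_j}$ with respect to that of $(-S_1^*,\dots,-S_j^*)$. Hence $H_+$ is the defective law of the first positive value of $S$. In particular, $H_+\ge\mu$ on $(0,\infty)$. Note that $\|H_\pm\|_w<1$.

**Lemma 5.1.** *Let $M=\sup_{j\ge1}S_j$. There is $\zeta\in(0,1]$ such that*
$$\delta-\mu=\zeta\,(\delta-H_+)*(\delta-H_-),\tag{5.1}$$
$$P(M<-x)=a(x)P(M<0)\quad(x\ge0),\qquad P(M<0)=\zeta P(M\le0)=\zeta\int_0^\infty e^{-x}b(x)\,dx.\tag{5.2}$$
*The same holds for $\mu^*$, with $A$ and $B$ interchanged and the same $\zeta$.*

*Suppose also that $\delta-\mu=(\delta-H'_+)*(\delta-H'_-)$, where $H'_\pm$ have finite norm and are carried by the respective open half-lines, and each factor has an inverse of the same form. Then $\zeta=1$ and $H'_\pm=H_\pm$.*

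*Proof.* Equation (5.1) is the Wiener–Hopf factorization (Feller [9], XII.3 and XVIII.3). An atom at $-\infty$ acts as geometric killing, and $1-\zeta$ is the probability that the first nonnegative value among $S_1,S_2,\dots$ is 0. Thus $P(M=0)=(1-\zeta)P(M\le0)$. Also $P(M\le0)=1-H_+(\mathbb R)=1-Ee^{-B}$. This proves the second part of (5.2).

Decompose $\{-x\le M<0\}$ at the last time $j$ at which $M$ is attained, and reverse the order of the first $j$ steps. This gives
$$P(-x\le M<0)=\sum_{j\ge1}P(S_1,\dots,S_{j-1}\ge0,\ -x\le S_j<0)\,P(M<0)=P(A\le x)P(M<0),$$
which is the first part.

The map $\nu\mapsto e^{-x}\nu(-dx)$ preserves convolutions and turns (5.1) into the factorization of $\mu^*$. So $\zeta$ is the same for both walks.

For uniqueness, write
$$\zeta(\delta-H_+)*(\delta-H_+')^{-1}=(\delta-H'_-)*(\delta-H_-)^{-1}.$$
The left side is $\zeta\delta$ plus a measure on $(0,\infty)$. The right side is $\delta$ plus a measure on $(-\infty,0)$. Both therefore equal $\delta$. ∎

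Let $G_1\le G_2\le\cdots$ be the ordered values of $-Q_j$, $j\ne0$, in one cluster. They may be infinite.

**Lemma 5.2.** *We have $g(x)=P(G_1>x)=\zeta a(x)b(x)$. For $0<x<t$,*
$$P(D_1\in dx,\ D_2>t)=e^{-t}P(G_1\in dx,\ G_2>t)+e^{x-2t}g(t)g(t-x)\,dx.\tag{5.3}$$

*Proof.* The formula $P(G_1>x)=\zeta a(x)b(x)$ follows from (5.2).

The variable $\Gamma=e^{-W_1}$ is standard exponential. Given $\Gamma$, the distances from $W_1$ to the maxima of the other clusters form a Poisson process with intensity $\Gamma e^xdx$. This process is independent of the cluster shapes. It has no point in $[0,t]$ with probability $Ee^{-\Gamma(e^t-1)}=e^{-t}$. Hence $P(D_1>t)=e^{-t}P(G_1>t)$.

It has exactly one point in $[0,t]$, located in $dx$, with probability $E[\Gamma e^xe^{-\Gamma(e^t-1)}]dx=e^{x-2t}dx$. The two terms of (5.3) correspond to $W_2$ belonging to the cluster of $W_1$ or to another cluster. ∎

**Lemma 5.3.** *Let $\zeta=1$ and $t>0$. The law of the points of a cluster in $[-t,0]$ depends only on the laws of $A$ and $B$ restricted to $(0,t]$. If these have bounded densities $f_A$ and $f_B$, then for $0<x<t$ and $y=t-x$,*
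$$P(G_1\in dx,\ G_2>t)=\{a(y)b(t)c_A(x,y)+b(y)a(t)c_B(x,y)\}\,dx.\tag{5.4}$$
*Here $c_A(x,y)=f_A(x)-\int_0^ye^{-z}f_B(z)f_A(x+z)\,dz$, and $c_B$ is obtained by interchanging $A$ and $B$.*

*Proof.* For $z\ge0$, let $C(z,\cdot)$ be the defective law of the first of $z+S_1,z+S_2,\dots$ that lies in $[0,\infty)$. Consider measurable functions $\psi$ on $[0,\infty)$, extended by zero, with norm $\sup_z e^{-z/2}|\psi(z)|$. Let $H_\pm\psi(z)=\int\psi(z+w)H_\pm(dw)$ for $z\ge0$. These two operators have norm less than one. So does $C$, by optional stopping for the supermartingale $e^{S_j/2}$.

By (5.1), $\sum_j\mu^{*j}=(\sum_jH_+^{*j})*(\sum_jH_-^{*j})$. A path that first rises and then falls stays in $[0,\infty)$ if both its ends do. Hence
$$\sum_{j\ge0}C^j\psi(z)=\sum_{j\ge0}E\psi(z+S_j)=(I-H_+)^{-1}(I-H_-)^{-1}\psi(z).$$
Inverting gives $C=H_-+H_+-H_-H_+$. Thus $C$ on $[0,t]^2$ involves the laws of $A$ and $B$ only on $(0,t]$. When the densities exist, $C(t,t-dx)=c_A(x,t-x)\,dx$ for $0<x<t$.

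Condition $S$ on $M<0$. By (5.2), it makes no visit to $[-t,0)$ with probability $a(t)$. It makes exactly $j$ visits, successively at $-x_1,\dots,-x_j$, with probability
$$C(t,t-dx_1)\cdots C(t-x_{j-1},t-dx_j)\,a(t-x_j).$$
The same holds for $S^*$, and the two halves of a cluster are independent. Both claims follow. ∎

From now on we write $t=x+y$ in functions of $(x,y)$. Let $T=\inf\{x:g(x)=0\}=\min\{\ell(\mu),\ell(\mu^*)\}$. Suppose that $g(0)=1$, so that $\zeta=1$, and that $g$ is continuously differentiable on $[0,T)$. Define
$$s=\sqrt g,\qquad\lambda=-\frac{d}{dx}\log s,\qquad\kappa(x,y)=e^{-y}s(y)s(t).$$
The nondecreasing functions $-\log a$ and $-\log b$ have the sum $-\log g$. So they are locally Lipschitz on $[0,T)$, with derivatives $\lambda+d$ and $\lambda-d$ for a measurable function $d$ with $|d|\le\lambda$. Reversal changes the sign of $d$.

For $t<T$, let $\Sigma(x,y)$ be the expression in braces in (5.4), divided by $2s(y)s(t)$. By Lemma 5.2, the law of $(D_1,D_2)$ determines $s$, $\lambda$ and $\kappa$, and it determines $\Sigma$ almost everywhere. Put
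$$\beta_1(x,y)=\Sigma(x,y)-\kappa(x,y)\lambda(y),\qquad\beta_2(x,y)=\Sigma(x,y)-\kappa(x,y)\lambda(t).$$
Define a linear map $J$ and a symmetric bilinear map $\Phi$ by
$$Ju(x,y)=s(x)u(x)+\int_0^y\{\beta_1(x,z)u(x+z)-\beta_2(x,z)u(z)\}\,dz,$$
$$\Phi(u,v)(x,y)=\{u(t)-u(y)\}Jv+\{v(t)-v(y)\}Ju+\kappa\,\{u(y)v(t)+v(y)u(t)\}.$$
The next lemma shows that the unknown function $d$ solves a quadratic equation whose coefficients are all determined by the law of $(D_1,D_2)$.

**Lemma 5.4.** *If $g(0)=1$ and $g$ is continuously differentiable on $[0,T)$, then*
$$\tfrac12\Phi(d,d)=\partial_y\Sigma+\kappa\,\lambda(y)\lambda(t)\quad\text{a.e. on }\{x,y\ge0,\ t<T\}.\tag{5.5}$$
*Under (C2) these assumptions hold, and $d$, $\Sigma$ and $\partial_y\Sigma$ are continuous.*

*Proof.* Let $\varphi(x)=\int_0^xd(z)\,dz$, so that $a=se^{-\varphi}$ and $b=se^{\varphi}$. Put
$$P_A=e^{\varphi(t)-\varphi(y)}c_A,\qquad P_B=e^{\varphi(y)-\varphi(t)}c_B.$$
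Then $\Sigma=(P_A+P_B)/2$. Differentiating in $y$ with $x$ fixed,
$$\partial_yP_A=\{d(t)-d(y)\}P_A-\kappa\,(\lambda-d)(y)\,(\lambda+d)(t),$$
$$\partial_yP_B=-\{d(t)-d(y)\}P_B-\kappa\,(\lambda+d)(y)\,(\lambda-d)(t).$$
Let $\Delta=(P_A-P_B)/2$. Subtracting the two equations gives $\partial_y\Delta=\beta_1d(t)-\beta_2d(y)$. Since $\Delta(x,0)=s(x)d(x)$, we get $\Delta=Jd$. Adding the two equations gives
$$\partial_y\Sigma=\{d(t)-d(y)\}\Delta-\kappa\{\lambda(y)\lambda(t)-d(y)d(t)\},$$
which is (5.5).

Under (C2), $\zeta=1$. The measure $V=\sum_jH_+^{*j}$ is finite, and (5.1) gives $\delta-H_-=V*(\delta-\mu)$. Hence $f_A(x)=\int f(-x-z)V(dz)$, which extends to a bounded continuous function on $[0,\infty)$. The same holds for $f_B$, and the remaining claims follow. ∎

The following lemma is the main step.

**Lemma 5.5.** *Assume (C2). If $u$ and $v$ are continuous on $[0,T)$ and $\Phi(u,v)=0$, then $u\equiv0$ or $v\equiv0$.*

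*Proof.* All estimates are uniform on compact subsets of $\{x,y\ge0,\ t<T\}$. There $\beta_1$ and $\beta_2$ are bounded, $\kappa$ is positive and Lipschitz, and $\kappa(x,0)=s(x)$. Setting $y=0$ in $\Phi(u,v)=0$ gives $uv=0$.

We use two elementary facts about a continuous function $w$.

(a) Suppose that $w(x_1)=0$, and that for some $h_n\downarrow0$ and $\varepsilon_n\to0$,
$$|w(x+h_n)-w(x)|\le C h_n(|w(x)|+\varepsilon_n),\qquad x_1\le x\le x_2-h_n.$$
Then $w=0$ on $[x_1,x_2]$. Indeed, iteration gives $|w(x_1+jh_n)|\le\varepsilon_ne^{C(x_2-x_1)}$.

(b) If $x_0=\inf\{x\ge0:w(x)\ne0\}$, there are $x_n>x_0$ tending to $x_0$ with $0<\max_{[0,x_n]}|w|\le2|w(x_n)|$. If $w(x_0)=0$, take a maximizer of $|w|$ on $[x_0,x_0+1/n]$. Otherwise $x_0=0$, and $x_n=1/n$ works for large $n$.

Suppose that neither $u$ nor $v$ vanishes identically. Let $t_u=\inf\{u\ne0\}$ and $t_v=\inf\{v\ne0\}$. By symmetry, assume $t_v\le t_u$.

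*Case 1: $t_v<t_u$.* Then $u=0$ on $[0,t_u]$, and $v(t_u)=0$ because $uv=0$. Choose $t_n=t_u+h_n$ for $u$ as in (b), and write $h=h_n$. Let $0\le y\le t_u-h$ and $x=t_u-y$. Then $u(y+h)=0$ and $v(t_n)=0$. Put $\Psi(x,y)=Jv(x,y)+\kappa(x,y)v(y)$. The equation at $(x,y+h)$ reads
$$u(t_n)\Psi(x,y+h)=v(y+h)\,Ju(x,y+h).$$
Here $Ju(x,y+h)=\int_y^{y+h}\beta_1(x,z)u(x+z)\,dz=O(h|u(t_n)|)$. Therefore
$$\Psi(x,y+h)=O(h|v(y+h)|).\tag{5.6}$$
Letting $n\to\infty$ gives $\Psi(t_u-y,y)=0$ for $0\le y<t_u$. At $y=0$ this says $v(t_u)+v(0)=0$, so $v(0)=0$.

Now subtract $\Psi(x,y)=0$ from (5.6):
$$\kappa(x,y+h)v(y+h)-\kappa(x,y)v(y)+\int_y^{y+h}\{\beta_1(x,z)v(x+z)-\beta_2(x,z)v(z)\}\,dz=O(h|v(y+h)|).$$
In the integral, $x+z\in[t_u,t_n]$, so $v(x+z)=o(1)$. By uniform continuity of $v$,
$$|v(y+h)-v(y)|\le Ch\,(|v(y)|+o(1)).$$
Fact (a) gives $v=0$ on $[0,t_u]$, contradicting $t_v<t_u$.

*Case 2: $t_v=t_u=0$.* Since $uv=0$, we have $u(0)=0$. Choose $x_1<x_2$ with $u(x_1)=0$ and $u\ne0$ on $(x_1,x_2]$. Then $v=0$ on $[x_1,x_2]$. Choose $h=h_n\to0$ for $v$ as in (b), so that $u(h)=0$. For $x_1\le x\le x_2-h$, the equation at $(x,h)$ reads
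$$v(h)\{\kappa(x,h)u(x+h)-Ju(x,h)\}=-u(x+h)\,Jv(x,h).$$
Here $Jv(x,h)=-\int_0^h\beta_2(x,z)v(z)\,dz=O(h|v(h)|)$. Because $u(0)=0$, we also have
$$Ju(x,h)=s(x)u(x)+O\big(h(|u(x)|+o(1))\big).$$
Dividing by $v(h)$ yields $|u(x+h)-u(x)|\le Ch(|u(x)|+o(1))$. Fact (a) gives $u=0$ on $[x_1,x_2]$, a contradiction.

*Case 3: $t_v=t_u>0$.* Fix $t\in(t_u,2t_u)$ with $u(t)\ne0$. For $0\le y\le t_u$ we have $u(y)=v(y)=v(t)=0$, so the equation gives $Jv(t-y,y)=0$. That is,
$$s(x)v(x)+\int_x^t\beta_1(x,z-x)v(z)\,dz=0,\qquad t-t_u\le x\le t.$$
By Gronwall's inequality, $v=0$ on $[t-t_u,t]$. This interval contains $[t_v,t]$, which contradicts the definition of $t_v$. ∎

*Proof of Theorem 2.1.* By Lemmas 5.1 and 5.2,
$$\theta=\zeta\int_0^\infty e^{-x}a(x)\,dx\int_0^\infty e^{-x}b(x)\,dx,\qquad g=\zeta ab.\tag{5.7}$$
The lower bound in (2.1) is the Cauchy–Schwarz inequality. The upper bound is Chebyshev's inequality for the two nonincreasing functions $a$ and $b$.

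Equality in the lower bound means that $a$ and $b$ are proportional almost everywhere. Both are right-continuous and equal 1 at 0, so this means $a=b$. By (5.1), $a=b$ if and only if $\mu=\mu^*$.

The law in Example 1 equals $H_-+H_+-H_+*H_-$, where $H_-$ has density $a_0e^{a_0x}$ on $(-\infty,0)$ and $H_+$ has density $b_0e^{-(1+b_0)x}$ on $(0,\infty)$. By uniqueness in Lemma 5.1, $a(x)=e^{-a_0x}$ and $b(x)=e^{-b_0x}$. Thus $g(x)=e^{-cx}$ and $\theta=1/\{(1+a_0)(1+b_0)\}$. As $b_0$ runs through $[0,c/2]$ with $c$ fixed, $\theta$ runs through
$$[(1+c/2)^{-2},(1+c)^{-1}]=[\theta_-,\theta_+].$$
The law of $(W_1,W_2)$ depends only on that of $G_1$, so it does not change. ∎

*Proof of Theorem 2.2.* Primes denote objects associated with $\mu'$. By Lemma 5.2, both laws have the same $g$. So $\zeta'=1$, and Lemma 5.4 applies to $\mu'$ with a locally bounded measurable $d'$. The functions $\Sigma$ and $\Sigma'$ agree almost everywhere and are absolutely continuous in $y$. Hence (5.5) gives $\Phi(d,d)=\Phi(d',d')$ almost everywhere. With $u=(d+d')/2$ and $v=(d-d')/2$, this becomes
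$$\Phi(u,v)=0\quad\text{a.e.}\tag{5.8}$$

*Step 1: $u$ and $v$ have continuous versions.* Put
$$Z(x,y)=u(x)v(y)+v(x)u(y)=\tfrac12\{d(x)d(y)-d'(x)d'(y)\}.$$
Fix $T_1<T$ and work on $t\le T_1$. The integrals in $Ju$ and $Jv$ are $O(y)$. They also tend to 0 uniformly as $x\to0$, because $\beta_1(0,z)=\beta_2(0,z)$ and translation is continuous in $L^1$.

Apply (5.8) at $(z,h)$ and at $(h,z)$. As $h\to0$, uniformly outside a null set of pairs,
$$Z(z,z+h)-Z(z,h)+Z(h,z+h)=o(1),$$
$$e^{-z}g(z)Z(z,z+h)-Z(z,h)+Z(h,z+h)=o(1).$$
Subtracting gives $\{1-e^{-z}g(z)\}Z(z,z+h)=o(1)$. Thus, for every compact interval $I\subset(0,T)$,
$$\operatorname*{ess\,sup}_{x,y\in I,\ |x-y|<h}|d(x)d(y)-d'(x)d'(y)|\to0\quad\text{as }h\to0.$$

Averaging in $y$ and using Lebesgue's differentiation theorem gives $|d'|=|d|$ almost everywhere. Near a point of $(0,T)$ where $d\ne0$, we also get $d'(x)d'(y)>0$ for almost all pairs, so $d'$ has an almost everywhere constant sign there.

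Hence, on each component of $\{x\in(0,T):d(x)\ne0\}$, either $d'=d$ or $d'=-d$ almost everywhere. So $u$ has a version equal to $d$ on a union of these components and to 0 elsewhere on $(0,T)$. This version extends continuously to $[0,T)$. The same holds for $v$.

*Step 2: identification on $[0,T)$.* For these versions, (5.8) holds everywhere. Lemma 5.5 gives $d'=d$ or $d'=-d$. After replacing $\mu'$ by its reversal if necessary, $a'=a$ and $b'=b$ on $[0,T)$. If $T=\infty$, then (5.1) gives $\mu'=\mu$.

*Step 3: the case $T<\infty$.* Reversing both laws if necessary, assume $T=\ell(\mu)$. Then $a(T-)=0$, so $A'$ has the law of $A$, and the steps of both walks are at least $-T$.

On $(-\infty,0)$ we have $\mu'=H_--H'_+*H_-$, which involves $H_+'$ only on $(0,T)$. So $\mu'=\mu$ there. Let $\pi(dx)=f(-x)\,dx$ on $(0,T)$. The support of $\pi$ contains $T$.

Let $2\le j\le r$ and $(j-1)T<t<jT$. In every cluster, the first $j-1$ forward points lie in $[-t,0)$. So $D_j>t$ means that there is no further point within distance $t$ of $W_1$. By (5.2) and the proof of Lemma 5.2,
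$$P(D_j>t)=e^{-t}b(t)\,E\big[a(t+S_{j-1});\ S_1,\dots,S_{j-1}<0\big].$$
The integrand vanishes unless $-S_{j-1}>t-T>(j-2)T$, and this forces all $j-1$ steps to be negative. Hence
$$P(D_j>t)=e^{-t}b(t)\int a(t-x)\,\pi^{*(j-1)}(dx).$$
The integral is positive, since $(j-1)T$ is in the support of $\pi^{*(j-1)}$. The same formula holds for $\mu'$, with the same integral. By right-continuity, $b'=b$ on $[0,rT)$.

Write $\omega=\omega(\mu)$. By assumption $\omega<rT$, and we have shown that $P(\omega<B'<rT)=0$. Suppose that the support of $\mu'$ contains a point $w>\omega$. Choose $z\in(0,w)$ with $w-z\in(\omega,rT)$.

The backward walk of $\mu'$ can make downward steps of size arbitrarily close to $w$. Its upward steps have the density $e^{-x}f(-x)$, which is positive on some interval. Sums of points of that interval cover a half-line. So for a large integer $i$, with positive probability, the walk rises to near $z+iw$, descends in $i$ steps to near $z$, and then jumps to near $z-w$. This contradicts $P(\omega<B'<rT)=0$.

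Thus finite values of $B'$ do not exceed $\omega$, and $b'=b$ everywhere. Equation (5.1) gives $\mu'=\mu$. Finally, when $\zeta=1$, reversal only interchanges the two halves of a cluster. So it preserves $\theta$ and the law of $N_\mu$. ∎

*Proof of Theorem 2.3.* Choose a measure $0\le\nu\le\mu$ with a continuous density, compact support in $(L,\infty)$, and $\nu(\mathbb R)\ge\mu((L,\infty))/2$. Define $\mu'=\mu-\nu+\nu*H_-$ on $\mathbb R$, with the remaining mass at $-\infty$. This change increases neither $\mu(\mathbb R)$ nor $\int e^x\mu(dx)$. So $\mu'\in\mathcal M$, and it satisfies (C2). Moreover,
$$\delta-\mu'=\{\delta-(H_+-\nu)\}*(\delta-H_-),\qquad 0\le H_+-\nu\le H_+.$$
By Lemma 5.1, $H'_-=H_-$ and $H'_+=H_+-\nu$. By (5.7),
$$\theta(\mu')=\theta+\nu(\mathbb R)\int_0^\infty e^{-x}a(x)\,dx\ge\theta\{1+\nu(\mathbb R)\}.$$

By Lemma 5.3, the clusters of the two models can be coupled so that their points in $[-L,0]$ agree. Use the same Poisson points for both models. The two vectors $(W_1,\dots,W_{r+1})$ then agree if $G_r\le L$ in each of the $r+1$ highest clusters.

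If $G_r>L$, then one of the first $r$ forward steps is below $-L/r$. Therefore $P(G_r>L)\le r\mu([-\infty,-L/r))/\theta$, which gives the bound.

If $R(\mu)>r$, reverse $\mu$ if necessary so that $\omega(\mu)>r\ell(\mu)$, and take $L=r\ell(\mu)$. The bound is then zero. ∎

We need two more lemmas for the estimators.

**Lemma 5.6.** *Let $\mu$ and $r$ be as in Theorem 2.2. If $\mu_n\in\mathcal M$ and $\|K_{\mu_n}-K_\mu\|\to0$, then $\theta(\mu_n)\to\theta(\mu)$. Moreover, every subsequence of $(\mu_n)$ has a further subsequence converging weakly to $\mu$ or to $\mu^*$.*

*Proof.* We use the forward formulas for the extremal index and the Laplace functional [1, 15]. For bounded continuous $\psi\ge0$ with support bounded below, they read
$$\theta=E(1-e^{M})_+,$$
$$-\log Ee^{-N_\mu(\psi)}=\frac1\theta\int_{\mathbb R}E\Big[e^{-\sum_{j\ge1}\psi(w+S_j)}-e^{-\sum_{j\ge0}\psi(w+S_j)}\Big]e^{-w}\,dw.$$

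Since $\mu_n((x,\infty))\le e^{-x}$, we may pass to a subsequence converging weakly on $[-\infty,\infty)$ to a law $\mu'$ with $\int e^x\mu'(dx)\le1$. Theorem 2.1 and $g\le1$ give $\theta(\mu_n)\ge\|K_{\mu_n}\|^2$, which is bounded away from zero. On the other hand, $\theta(\mu_n)\le\int(1-e^x)_+\mu_n(dx)$. Hence $\mu'\ne\delta_0$, so $\mu'\in\mathcal M$.

By uniform integrability, $\|\mu_n\|_w\to\|\mu'\|_w<1$. So there is $q<1$ such that, for all large $n$, the walk with step law $\mu_n$ satisfies
$$P\Big(\sup_{j>j_0}S_j>-x\Big)\le e^{x/2}\sum_{j>j_0}q^j.$$
We can thus truncate the walks, uniformly in $n$, in both forward formulas. Dominated convergence gives $\theta(\mu_n)\to\theta(\mu')$ and $N_{\mu_n}\xrightarrow{d}N_{\mu'}$.

It follows that $K_{\mu'}=K_\mu$. Since $K_\mu(0)=1$, the two laws of $(D_1,\dots,D_r)$ agree. Theorem 2.2 gives $\mu'\in\{\mu,\mu^*\}$. ∎

**Lemma 5.7.** *If $\hat\gamma\xrightarrow{p}\gamma$, then*
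$$\|\hat K-K_m\|=O_p\big(k^{-1/2}+\alpha(m)^{1/2}+|\hat\gamma-\gamma|\big).$$
*For $r=1$, also*
$$\int_0^\infty e^{-x/2}\Big|\sqrt{\hat K(x)}-\sqrt{K_m(x)}\Big|\,dx=O_p\big(k^{-1/2}+\alpha(m)^{1/4}+|\hat\gamma-\gamma|\big).$$

*Proof.* Indicators from nonadjacent blocks have covariance at most $\alpha(m)$. Hence $\operatorname{Var}\tilde K(x)\le3K_m(x)/k+\alpha(m)$. Using $(\sqrt y-\sqrt z)^2\le\min\{(y-z)^2/z,\ y+z\}$, we obtain
$$E\Big(\sqrt{\tilde K(x)}-\sqrt{K_m(x)}\Big)^2\le\frac3k+\min\Big\{\frac{\alpha(m)}{K_m(x)},\ 2K_m(x)\Big\}\le\frac3k+\sqrt{2\alpha(m)}.$$
The left side is zero if $K_m(x)=0$. Integration proves both claims for $\tilde K$.

Now $\hat K(x)=\tilde K(cx)$ with $c=\hat\gamma/\gamma$. If $0\le\psi\le1$ is nonincreasing in each coordinate, then $\psi(cx)-\psi(x)$ has constant sign. A change of variables therefore shows that its exponentially weighted $L^1$ norm is $O(|c-1|)$ as $c\to1$, uniformly in $\psi$. Apply this to $\tilde K$ and to $\sqrt{\tilde K}$. ∎

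Under (C3), for any fixed $\vartheta>0$ and any estimator $\hat\vartheta\xrightarrow{p}\vartheta$, the expansion of $\log U$ gives
$$\log\hat x_p(\hat\vartheta)-\log x_p-\gamma\log\frac\theta\vartheta=-(\hat\gamma-\gamma)\log(\vartheta mp)-\hat\gamma\log\frac{\hat\vartheta}{\vartheta}+O_p(k^{-1/2}).\tag{5.9}$$

*Proof of Theorem 3.1.* By the definition of $\hat\mu$,
$$\|K_{\hat\mu}-K_\mu\|\le2\|\hat K-K_\mu\|+1/k.\tag{5.10}$$
The right side tends to zero in probability, by (C1) and Lemma 5.7. Lemma 5.6 gives the first two claims. The last one follows from (5.9) with $\vartheta=\theta$. ∎

*Proof of Theorem 3.2.* Consider the densities $f$ for which $e^{x/2}f(x)$ is integrable, bounded, and continuous except for a possible jump at 0. With the $L^1\cap L^\infty$ norm of $e^{x/2}f$, they form a Banach algebra under convolution. The restrictions $\Pi_\pm$ to the two half-lines are bounded operators on it. By uniqueness in Lemma 5.1,
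$$\delta-H_\pm=\exp\Big(-\Pi_\pm\sum_{j\ge1}\mu^{*j}/j\Big).$$
The norm of $\mu^{*j}$ is at most $\|\mu\|_w^{j-1}$ times that of $\mu$. So the right side is analytic in $f$ on $\{\|\mu\|_w<1\}$.

It follows that $\theta(\mu_\eta)$ is continuously differentiable in $\eta$. So are $f_A$ and $f_B$, uniformly on compact intervals. By (5.3) and (5.4), so are $s$, $\lambda$, $d$, $\Sigma$, $\partial_y\Sigma$ and $K_{\mu_\eta}$, uniformly on any given compact set of arguments, for $\eta$ near a point at which $T=\infty$.

We claim that
$$|\theta(\mu_\eta)-\theta(\mu)|\le C\|K_{\mu_\eta}-K_\mu\|,\qquad\eta\in\Xi.\tag{5.11}$$
If not, there are $\eta_n\to\eta_0$ in $\Xi$ with $|\theta(\mu_{\eta_n})-\theta(\mu)|>n\|K_{\mu_{\eta_n}}-K_\mu\|$. Lemma 5.6 gives $\mu_{\eta_0}\in\{\mu,\mu^*\}$. Hence $\eta_n\ne\eta_0$ and
$$\|K_{\mu_{\eta_n}}-K_{\mu_{\eta_0}}\|=o(|\eta_n-\eta_0|).$$
Along a subsequence, $(\eta_n-\eta_0)/|\eta_n-\eta_0|$ converges to a unit vector. Denote the derivative at $\eta_0$ in this direction by a dot. Then $\dot K=0$.

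By Lemma 5.2, the derivatives of $s$ and $\Sigma$ vanish. So do those of $\lambda$, $\kappa$ and $\partial_y\Sigma$. Differentiating (5.5) therefore gives $\Phi(d,\dot d)=0$. Since $T=\infty$ and $\mu\ne\mu^*$, we have $d\not\equiv0$. Lemma 5.5 gives $\dot d=0$. Thus $\dot H_\pm=0$, and $\dot f=0$ by (5.1). This contradicts the injectivity of the derivative and proves (5.11).

Now (5.10), (5.11) and Lemma 5.7 give $\hat\theta-\theta=O_p(k^{-1/2})$. Since $\log(mp)\to-\infty$, (3.2) follows from (5.9) and (3.1). ∎

*Proof of Theorem 3.3.* Since $g\le1$,
$$\big|\sqrt{\hat g(x)}-\sqrt{g(x)}\big|\le e^{x/2}\Big|\sqrt{\hat K(x)}-\sqrt{K_\mu(x)}\Big|.$$
Consequently,
$$|\hat\theta_\pm-\theta_\pm|\le2\int_0^\infty e^{-x/2}\Big|\sqrt{\hat K(x)}-\sqrt{K_\mu(x)}\Big|\,dx=O_p(k^{-1/2}),$$
by Lemma 5.7, (C3) and (3.3). We have $\theta_->0$, because $g$ is right-continuous and $g(0)=\zeta>0$. Apply (5.9) with $\vartheta=\theta_\pm$. The last claim follows from Theorem 2.1. ∎
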